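\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\SRG}{\mathrm{SRG}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Planar Proof of the $\theta$-Symmetric SRG Criterion for Robust Stability of Cyclic Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the necessary and sufficient robust stability condition of Yang, Chen and Qiu, which is stated in terms of the $\theta$-symmetric scaled relative graph (SRG). The condition concerns a loop of stable, square, real rational systems. One system is known, and the SRG of each of the others lies in a capped cone about the positive real axis with half-angle at most $\pi/2$. When the condition fails, we place all signals of the loop in a single real plane, where multiplication of complex numbers determines them. Each destabilizing block is then a multiple of the identity plus a term of rank at most one. Convexity of the numerical range, unitary similarity and interpolation of a full matrix are not needed. The proof also covers zero and infinite frequency, where the original interpolation step does not apply to nonreal data. A short self-contained proof of the sufficient stability condition for sunflower networks is included.
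\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} stability of a loop of scalar systems can be studied by multiplying frequency responses in the complex plane. The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{RHY}, brought to control in \cite{PatesSRG,CFS}, offers a similar calculus for multivariable systems. Its rotated version, the $\theta$-symmetric SRG \cite{ZYRQ,YCQ}, also distinguishes phase lead from phase lag.

For loops with several components, a phase criterion is given in \cite{CCZCQ}, and the scalar secant criterion is generalized in \cite{PatesSecant}. Showing that a multivariable test is necessary requires constructing destabilizing uncertainties. For a single uncertain matrix, necessity is obtained in \cite{ZYRQ,ZZBC} through the Davis--Wielandt shell. Yang, Chen and Qiu \cite[Theorem 7]{YCQ} give a necessary and sufficient condition for a loop with any number of uncertain dynamical blocks. That theorem is the subject of this paper.

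The only earlier proof known to us is the one in \cite{YCQ}. Its necessity part has three stages. First, destabilizing matrices are built from diagonal matrices, an auxiliary vector and a unitary similarity \cite[Theorem 5]{YCQ}. Second, the whole SRG of each matrix is enclosed in one disk, using convexity of the numerical range and a separating line \cite[Proposition 1]{YCQ}. Third, each matrix is interpolated by a shifted contractive system \cite[Proposition 5]{YCQ}.

Our starting point is that a block only has to send one vector to one other vector. If these vectors lie in a common real plane, the disk condition on a block becomes a condition on one complex number, and it holds by the definition of the uncertainty region. The paper makes the following contributions.
\begin{enumerate}[1)]
\item We prove \cite[Theorem 7]{YCQ} in full by this planar construction. The first two stages above are replaced by one isometry, and the third reduces to the rank-one construction from the small gain theorem.
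\item We treat the frequencies $0$ and $\infty$, where a real rational system takes real values. They require an argument that is absent from \cite{YCQ}.
\item We give a self-contained proof of the sufficient conditions for single loops and sunflower networks \cite[Theorems 6 and 8]{YCQ}. Here we keep the original elimination order. The saving is smaller, and comes from working with plane regions instead of matrix sets.
\end{enumerate}

Several ingredients are known, and we reprove them where they are used. The product, sum and inverse rules are from \cite{RHY}, with rotated forms in \cite{YCQ}. Multiplication in $\mathbb{C}\cong\mathbb{R}^2$ is also used in \cite{RHY} to realize points of an SRG by operators. The rank-one interpolation is from \cite[Theorem 9.1]{ZDG}. The passage from a complex vector to a real one is a case of the rank-one decomposition in \cite{SZ}. Beyond elementary algebra and calculus, we assume only the triangle inequality for angles, the argument principle and the maximum modulus principle.

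Section \ref{sec:prelim} collects definitions and three standard lemmas. Section \ref{sec:cyclic} proves the robust stability theorem, Section \ref{sec:sunflower} treats sunflower networks, and Section \ref{sec:conclusion} concludes.

We write $\langle x,y\rangle=x^Hy$, and $\|\cdot\|$ is the Euclidean norm. Arguments of complex numbers lie in $(-\pi,\pi]$. Sums, products and quotients of subsets of $\mathbb{C}$ are taken elementwise, with zero denominators omitted. The set of real rational, proper, stable $m\times m$ transfer matrices is $\RH^{m\times m}$, with the usual norm $\|\cdot\|_\infty$.

\section{Preliminaries}\label{sec:prelim}

For nonzero $x,y\in\mathbb{C}^m$, let
\[
\angle(x,y)=\arccos\frac{\re\langle x,y\rangle}{\|x\|\|y\|},
\]
and put $\angle(x,0)=0$. For nonzero vectors this is the ordinary angle in $\mathbb{R}^{2m}$, so it obeys the triangle inequality. Given $C\in\mathbb{C}^{m\times m}$, a unit vector $x$ \emph{generates} the points $\|Cx\|e^{\pm j\angle(x,Cx)}$. The set of all generated points is $\SRG(C)$, and
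\[
\SRG_\theta(C)=e^{j\theta}\,\SRG(e^{-j\theta}C),\qquad \theta\in\mathbb{R}.
\]
Taking $x$ to be an eigenvector shows that $\SRG_\theta(C)$ contains the eigenvalues of $C$. Also $\SRG_{\theta+\pi}(C)=\SRG_\theta(C)$.

If $Cx=ax+w$ with $a\in\mathbb{R}$ and $\re\langle x,w\rangle=0$, the points generated by $x$ are $z=a\pm j\|w\|$. Hence
\begin{equation}\label{eq:dist}
|z-c|=\|Cx-cx\|\qquad\text{for all } c\in\mathbb{R}.
\end{equation}

The arc hull of $S\subset\mathbb{C}$ is
\[
\mathcal{H}^{\rm arc}_\theta(S)=\{re^{j(\theta+t\phi)}: re^{j(\theta+\phi)}\in S,\ |t|\le1\},
\]
where $r\ge0$ and $|\phi|\le\pi$. We say that $S$ has the \emph{$\theta$-arc property} if it equals $\mathcal{H}^{\rm arc}_\theta(S)$ or $\mathcal{H}^{\rm arc}_{\theta+\pi}(S)$.

\begin{lemma}\label{lem:product}
Let $\SRG_{\theta_i}(A_i)\subset S_i$ for $i=1,\dots,n$, and let $S_i$ have the $\theta_i$-arc property for all $i$ except possibly one index $k$. Then
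\[
\SRG_{\theta_1+\dots+\theta_n}(A_n\cdots A_1)\subset S_1\cdots S_n .
\]
\end{lemma}

\begin{IEEEproof}
Add $\pi$ to $\theta_i$ where needed, and multiply $A_i$ and $S_i$ by $e^{-j\theta_i}$. We may thus assume that all $\theta_i=0$ and that $S_i=\mathcal{H}^{\rm arc}_0(S_i)$ for $i\ne k$. Let $u_0$ be a unit vector and $u_i=A_iu_{i-1}$. If $u_n=0$, then some $S_i$ contains $0$, and so does the product. Otherwise put $r_i=\|u_i\|/\|u_{i-1}\|$, $\phi_i=\angle(u_{i-1},u_i)$ and $\phi=\angle(u_0,u_n)$. By the triangle inequality, $\phi=\phi_k+t\sum_{i\ne k}\phi_i$ for some $|t|\le1$. Therefore
\[
\|u_n\|e^{\pm j\phi}=r_ke^{\pm j\phi_k}\prod_{i\ne k}r_ie^{\pm jt\phi_i},
\]
which lies in $S_1\cdots S_n$.
\end{IEEEproof}

The next two lemmas are textbook facts. Their proofs are recalled in Appendix \ref{app}.

\begin{lemma}\label{lem:homotopy}
Let $L\in\RH^{m\times m}$. If no $L(j\omega)$, $\omega\in[0,\infty]$, has an eigenvalue in $(-\infty,-1]$, then $(I+L)^{-1}\in\RH^{m\times m}$.
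\end{lemma}

\begin{lemma}\label{lem:rankone}
Let $\omega\in[0,\infty]$ and $u,v\in\mathbb{C}^m$ with $u\ne0$. If $\omega\in\{0,\infty\}$, let $u$ and $v$ be real. Then some $M\in\RH^{m\times m}$ of rank at most one satisfies $M(j\omega)u=v$ and $\|M\|_\infty=\|v\|/\|u\|$.
\end{lemma}

\section{Robust Stability of Cyclic Cascaded Systems}\label{sec:cyclic}

\subsection{The Necessary and Sufficient Condition}

Let $n\ge1$. For $i=1,\dots,n$, fix $\beta_i\in[0,\frac\pi2]$ and $\gamma_i>0$, and put $\hat c_i=\gamma_i/(1+\sin\beta_i)$. The uncertainty regions and classes of \cite{YCQ}, denoted there by $\mathcal{R}[\beta_i,\gamma_i]$ and $\mathfrak{P}[\beta_i,\gamma_i]$, are
\begin{align*}
\mathcal{R}_i&=\Big\{re^{j\delta}: |\delta|\le\beta_i,\\
&\qquad\quad 0\le r\le \hat c_i\Big(\cos\delta+\sqrt{\sin^2\beta_i-\sin^2\delta}\Big)\Big\},\\
\mathfrak{P}_i&=\{\Delta\in\RH^{m\times m}:\SRG(\Delta(j\omega))\subset\mathcal{R}_i\ \ \forall\omega\in[0,\infty]\}.
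\end{align*}

Consider a negative feedback loop formed by a known system $G\in\RH^{m\times m}$ and uncertain systems $\Delta_i\in\mathfrak{P}_i$, with
\[
L=\Delta_n\cdots\Delta_1G .
\]
The loop is stable if $(I+L)^{-1}\in\RH^{m\times m}$. This depends only on $\det(I+L)$, which is unchanged by cyclic shifts of the factors, so the position of $G$ is no restriction. Write $\Pi=\mathcal{R}_1\cdots\mathcal{R}_n$.

\begin{theorem}\label{thm:main}
For $m,n\ge1$, the following are equivalent.
\begin{enumerate}[(i)]
\item The loop is stable for all $\Delta_i\in\mathfrak{P}_i$, $i=1,\dots,n$.
\item There is a real function $\theta(\omega)$ such that
\[
-1\notin\SRG_{\theta(\omega)}(G(j\omega))\,\Pi\qquad\forall\omega\in[0,\infty].
\]
\item The condition in (ii) holds with $\theta(\omega)=0$.
\end{enumerate}
If they fail, the loop is destabilized by blocks
\begin{equation}\label{eq:form}
\Delta_i=c_iI+M_i,\quad 0<c_i\le\hat c_i,\quad \|M_i\|_\infty\le c_i\sin\beta_i,
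\end{equation}
where each $M_i\in\RH^{m\times m}$ has rank at most one.
\end{theorem}

The equivalence of (i) and (ii) is \cite[Theorem 7]{YCQ}. The choice $\theta=0$ is implicit in the proof given there, and in \cite{ZZBC} for one uncertain matrix.

We use two properties of the regions. First, the bound on $r$ is the distance to the farthest point of the disk $|z-\hat c_i|\le\hat c_i\sin\beta_i$ on the ray of angle $\delta$. Thus $\mathcal{R}_i$ is swept out by shrinking this disk to the origin:
\begin{equation}\label{eq:disks}
\mathcal{R}_i=\bigcup_{0\le c\le\hat c_i}\{z:|z-c|\le c\sin\beta_i\}.
\end{equation}
By \eqref{eq:dist} and \eqref{eq:disks}, every block of the form \eqref{eq:form} belongs to $\mathfrak{P}_i$.

Second, the bound on $r$ is even in $\delta$ and nonincreasing in $|\delta|$. Thus $\mathcal{R}_i$ is closed under decreasing the modulus and under multiplying the argument by any $t\in[-1,1]$. In particular, it has the $0$-arc property.

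Call $z_0\in\mathbb{C}$ \emph{critical} if $-1\in z_0\Pi$. Critical points are nonzero, and their conjugates are critical. By \eqref{eq:disks}, $z_0$ is critical exactly when there are $z_i\in\mathbb{C}$ and $c_i\in(0,\hat c_i]$ such that
\begin{equation}\label{eq:critical}
z_0z_1\cdots z_n=-1,\quad |z_i-c_i|\le c_i\sin\beta_i\ \ (1\le i\le n).
\end{equation}

\subsection{The Planar Construction}

The following proposition is the main step.

\begin{proposition}\label{prop:plane}
Suppose that a unit vector $x$ generates a critical point of $\SRG(G(j\omega))$. If $\omega\in\{0,\infty\}$, suppose also that $x$ is real and $m\ge2$. Then $L(j\omega)x=-x$ for some blocks of the form \eqref{eq:form}.
\end{proposition}

\begin{IEEEproof}
Write $G(j\omega)x=ax+bv$, where $a\in\mathbb{R}$, $b\ge0$, and $v$ is a unit vector with $\re\langle x,v\rangle=0$. If $\omega\in\{0,\infty\}$, the extra assumptions allow $v$ to be real. The point $z_0=a+jb$ is critical, so we may take $z_i$ and $c_i$ as in \eqref{eq:critical}. The map
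\[
\iota(z)=(\re z)\,x+(\im z)\,v
\]
is a real-linear isometry from $\mathbb{C}$ into $\mathbb{C}^m$. Define the signals
\[
u_i=\iota(z_0z_1\cdots z_i),\qquad i=0,\dots,n.
\]
They are nonzero, $u_0=G(j\omega)x$ and $u_n=-x$. Since $c_i$ is real,
\[
\|u_i-c_iu_{i-1}\|=|z_i-c_i|\,\|u_{i-1}\|\le c_i\sin\beta_i\,\|u_{i-1}\| .
\]
Lemma \ref{lem:rankone} gives $M_i$ with $M_i(j\omega)u_{i-1}=u_i-c_iu_{i-1}$ and $\|M_i\|_\infty\le c_i\sin\beta_i$. Then $\Delta_i=c_iI+M_i$ satisfies $\Delta_i(j\omega)u_{i-1}=u_i$, and so $L(j\omega)x=u_n=-x$.
\end{IEEEproof}

This settles necessity when the test fails at some $\omega\in(0,\infty)$. The next result deals with the two end frequencies.

\begin{proposition}\label{prop:ends}
Let $\omega\in\{0,\infty\}$, and let $\SRG(G(j\omega))$ contain a critical point.
\begin{enumerate}[(i)]
\item If $m\ge2$, then some real unit vector generates a critical point of $\SRG(G(j\omega))$.
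\item If $m=1$ and $G(j\omega)>0$, then $G(j\nu)$ is critical for some $\nu\in(0,\infty)$.
\end{enumerate}
\end{proposition}

Its proof is in Appendix \ref{app}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Clearly (iii) implies (ii).

Assume (ii). By Lemma \ref{lem:product}, the eigenvalues of $L(j\omega)$ lie in $\SRG_{\theta(\omega)}(G(j\omega))\Pi$. This set is closed under multiplication by $[0,1]$ and omits $-1$, so it misses $(-\infty,-1]$. Lemma \ref{lem:homotopy} gives (i).

Assume that (iii) fails, so some $\SRG(G(j\omega))$ contains a critical point $z_0$. Propositions \ref{prop:plane} and \ref{prop:ends} give blocks of the form \eqref{eq:form} that make $I+L$ singular at some frequency, except when $m=1$, $\omega\in\{0,\infty\}$ and $z_0=G(j\omega)<0$. In that case take the constants $\Delta_i=|z_i|$ from \eqref{eq:critical}. They have the form \eqref{eq:form}, since $\big||z_i|-c_i\big|\le|z_i-c_i|$, and they give $L(j\omega)=-1$. In all cases (i) fails.
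\end{IEEEproof}

\begin{remark}
The proof in \cite{YCQ} has no counterpart of Proposition \ref{prop:ends}. It relies on \cite[Proposition 5]{YCQ}, which asserts that any admissible complex matrix can be interpolated at any $\omega\in[0,\infty]$. That assertion fails for nonreal matrices at $0$ and $\infty$. As the next example shows, the singularity may have to be placed at another frequency.
\end{remark}

\begin{example}
Let $n=3$, $\beta_i=\frac\pi2$, $\gamma_i=1$ and $G=8I$. The point $8$ is critical, with $z_i=\frac12e^{j\pi/3}$ and $c_i=\frac12$. For $m=2$ and $\omega=0$, identify $\mathbb{R}^2$ with $\mathbb{C}$. The signals are $8$, $4e^{j\pi/3}$, $2e^{2j\pi/3}$ and $-1$, and the destabilizing blocks are the real matrices
\[
\Delta_i=\tfrac12I+\big(u_i-\tfrac12u_{i-1}\big)u_{i-1}^T/\|u_{i-1}\|^2 .
\]
For $m=1$, admissible blocks satisfy $\Delta_i(0)\ge0$, so $1+L(0)\ne0$ although the test fails at $\omega=0$. The blocks $\Delta_i=1/(s+1)$ give $1+L(j\sqrt3)=0$.
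\end{example}

\section{Sunflower Network Stability Analysis}\label{sec:sunflower}

Networks require two further rules. Let $\mathcal{H}^{\rm chord}_\theta(S)$ be the union of the segments $[z,\overline{z}e^{2j\theta}]$ over $z\in S$.

\begin{lemma}\label{lem:sum}
For finitely many matrices $A_q$ and an invertible matrix $B$,
\begin{align*}
\SRG_\theta\Big(\sum\nolimits_qA_q\Big)&\subset\sum\nolimits_q\mathcal{H}^{\rm chord}_\theta(\SRG_\theta(A_q)),\\
\SRG_{-\theta}(B^{-1})&=1/\SRG_\theta(B).
\end{align*}
\end{lemma}

\begin{IEEEproof}
By rotation, take $\theta=0$. For a unit vector $x$, write $A_qx=a_qx+w_q$ with $a_q\in\mathbb{R}$ and $\re\langle x,w_q\rangle=0$. Then $\|\sum w_q\|=t\sum\|w_q\|$ for some $t\in[0,1]$. For the sum, $x$ therefore generates $\sum(a_q\pm jt\|w_q\|)$, which proves the inclusion. The equality holds because exchanging $x$ and $Bx$ inverts the gain and preserves the angle.
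\end{IEEEproof}

A sunflower graph consists of a central directed simple loop, with vertex set $\mathcal{V}_1$, and further directed simple loops called petals, with vertex sets $\mathcal{V}_q$. Each petal meets $\mathcal{V}_1$ in one vertex, its hub, and petals are disjoint outside $\mathcal{V}_1$. Let $\mathcal{Q}_i$ index the petals at hub $i$. Each loop has exactly one edge of sign $-1$, and its other edges have sign $1$.

Vertex $k$ carries a system $P_k\in\RH^{m\times m}$ with input $u_k$. If $A$ is the signed adjacency matrix, the network equations are
\[
u=e+(A\otimes I)\,\mathrm{diag}\{P_k\}\,u .
\]
The network is stable if they define a map $e\mapsto u$ in $\RH$.

\begin{theorem}\label{thm:sunflower}
A sunflower network is stable if, for each $\omega\in[0,\infty]$, there are real numbers $\xi_k,\eta_i$ and sets
\[
X_k\supset\SRG_{\xi_k}(P_k(j\omega)),\qquad Y_i\supset\SRG_{\eta_i}(P_i(j\omega)),
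\]
for $k$ on a petal and $i\in\mathcal{V}_1$, with the following properties.
\begin{enumerate}[(i)]
\item On each petal, all but at most one of the $X_k$ have the $\xi_k$-arc property. The sum $\theta_i=\sum_{k\in\mathcal{V}_q}\xi_k$ is the same for all $q\in\mathcal{Q}_i$.
\item The set $Y_i$ has the $\eta_i$-arc property for all hubs, and for all but at most one of the other $i\in\mathcal{V}_1$.
\item For each hub $i$, the ray $(-\infty,-1]$ misses
\[
\mathcal{W}_i=\sum_{q\in\mathcal{Q}_i}\mathcal{H}^{\rm chord}_{\theta_i}\Big(\prod_{k\in\mathcal{V}_q}X_k\Big).
\]
\item The same ray misses $\prod_{i\in\mathcal{V}_1}\widetilde{\mathcal{W}}_i$, where $\widetilde{\mathcal{W}}_i=Y_i$ for non-hubs and, for hubs,
\[
\widetilde{\mathcal{W}}_i=\mathcal{H}^{\rm arc}_{\eta_i-\theta_i}\Big(\frac{Y_i}{[1,e^{2j\theta_i}]+\mathcal{W}_i}\Big).
\]
\end{enumerate}
\end{theorem}

Taking $X_k$ and $Y_i$ to be the SRGs of over-approximating matrix sets gives \cite[Theorem 8]{YCQ}. The case without petals gives \cite[Theorem 6]{YCQ}.

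\begin{IEEEproof}
For $q\in\mathcal{Q}_i$, let $L_q$ be the product of the systems around petal $q$, with $P_i$ acting first. Put $K_i=\sum_{q\in\mathcal{Q}_i}L_q$ at hubs, and $K_i=0$ at the other vertices of $\mathcal{V}_1$. At a hub, Lemmas \ref{lem:product} and \ref{lem:sum} give
\begin{align*}
\SRG_{\theta_i}(K_i(j\omega))&\subset\mathcal{W}_i,\\
\SRG_{\theta_i}(I+K_i(j\omega))&\subset[1,e^{2j\theta_i}]+\mathcal{W}_i ,
\end{align*}
since $\SRG_{\theta_i}(I)=\{1,e^{2j\theta_i}\}$. By the first inclusion, (iii) and Lemma \ref{lem:homotopy}, $(I+K_i)^{-1}$ is stable.

Put $\widehat P_i=P_i(I+K_i)^{-1}$ for $i\in\mathcal{V}_1$. At a hub, the second inclusion and Lemmas \ref{lem:product} and \ref{lem:sum} give $\SRG_{\eta_i-\theta_i}(\widehat P_i(j\omega))\subset\widetilde{\mathcal{W}}_i$. Let $\widehat L$ be the product of the $\widehat P_i$ around the central loop, starting at a vertex $i_0$. At most one $\widetilde{\mathcal{W}}_i$ lacks the required arc property, so Lemma \ref{lem:product} places the eigenvalues of $\widehat L(j\omega)$ in $\prod\widetilde{\mathcal{W}}_i$. By (iv) and Lemma \ref{lem:homotopy}, $(I+\widehat L)^{-1}$ is stable.

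Finally, put $v_i=(I+K_i)u_i$ for $i\in\mathcal{V}_1$, and let $i^-$ precede $i$ on the central loop. Substitution along the petals gives $v_i=\pm\widehat P_{i^-}v_{i^-}+f_i$, where $e\mapsto f_i$ is stable. Going once around the central loop shows that $e\mapsto(I+\widehat L)v_{i_0}$ is stable. Hence so is $e\mapsto v_{i_0}$, and substituting back shows that $e\mapsto u$ is stable.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}

A failure of the graphical test for a cyclic loop is an identity $z_0z_1\cdots z_n=-1$ between complex numbers. Its partial products, copied isometrically into a real plane of the signal space, are the signals of a destabilized loop. This gives necessity with rank-one interpolation alone, while the triangle inequality for angles gives sufficiency. The construction uses that the disks in \eqref{eq:disks} have real centers. It does not settle the problem of dynamical uncertainties with asymmetric phase bounds raised in \cite{YCQ}.

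\appendices

\section{Proofs of the Auxiliary Results}\label{app}

\begin{IEEEproof}[Proof of Lemma \ref{lem:homotopy}]
For $\tau\in[0,1]$, the stable rational function $\det(I+\tau L)$ has no zero on $j\mathbb{R}\cup\{\infty\}$, by the hypothesis and conjugate symmetry. By the argument principle, its number of zeros in the open right half-plane does not depend on $\tau$. There are none at $\tau=0$. Hence $1/\det(I+L)$ is stable, and so is $(I+L)^{-1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:rankone}]
If $0<\omega<\infty$, the value of $(s-a)/(s+a)$ at $j\omega$ runs through the open upper unit semicircle as $a$ runs through $(0,\infty)$. Replace each nonreal entry $\zeta$ of $v$ and of $u^H$ by a function $\pm|\zeta|(s-a)/(s+a)$ that equals $\zeta$ at $j\omega$, and keep the real entries. At $\omega\in\{0,\infty\}$ there is nothing to replace. We obtain a stable column $V$ and a stable row $U$ whose norms on the imaginary axis are constantly $\|v\|$ and $\|u\|$. Take $M=VU/\|u\|^2$.
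\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:ends}]
Let $0\ne w\in\Pi$. We may multiply the arguments of its factors by a common $t\in[-1,1]$ and shrink one modulus. Hence $\Pi$ contains every $w'\neq 0$ with $|w'|\le|w|$ and $|\arg w'|\le|\arg w|$. Taking $w=-1/z$ shows that, for critical $z$,
\begin{equation}\label{eq:monotone}
|z'|\ge|z|,\ \ |\arg z'|\ge|\arg z|\ \Longrightarrow\ z'\text{ is critical}.
\end{equation}

(i) The matrix $C=G(j\omega)$ is real. Let the unit vector $x$ generate a critical point $z_0$, and put $Q=C^TC-|z_0|^2I$, so that $x^HQx=0$. Multiplying $x$ by a scalar of modulus one does not change the points it generates, so we may also assume $\re(x^TQx)=0$. For $x=p+jq$ with $p,q$ real, these two equations read $p^TQp\pm q^TQq=0$. Thus
\[
\|Cp\|=|z_0|\|p\|,\qquad \|Cq\|=|z_0|\|q\| .
\]
Moreover,
\[
p^TCp+q^TCq=\re(x^HCx)=(\|p\|^2+\|q\|^2)\re z_0 .
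\]
So one of $p,q$ is nonzero and, once normalized to $x'$, satisfies $x'^TCx'\le\re z_0$. The points generated by $x'$ have modulus $|z_0|$ and real part at most $\re z_0$. They are critical by \eqref{eq:monotone}.

(ii) Replacing $G(s)$ by $G(1/s)$ if necessary, let $\omega=0$. By conjugate symmetry, it suffices to find a real $\nu\ne0$ for which $G(j\nu)$ is critical. If $|G(j\nu)|\ge G(0)$ for some real $\nu\ne0$, apply \eqref{eq:monotone}.

Otherwise $G$ is nonconstant, and $|G|\le G(0)$ on the closed right half-plane by the maximum modulus principle. Then $G'(0)\ne0$, as in Hopf's boundary lemma. Indeed, suppose that $G(s)=G(0)+as^l+O(s^{l+1})$ with $a\ne0$ and $l\ge2$. Then $as^l>0$ on some ray in that half-plane, and $|G|>G(0)$ on this ray near $0$, a contradiction. Thus $\kappa=G'(0)/G(0)$ is real and nonzero.

Take $z_i$ and $c_i$ from \eqref{eq:critical} with $z_0=G(0)$. Since $z_1\cdots z_n<0$ and the real points of each $\mathcal{R}_i$ are nonnegative, some $z_k$ is not real. Put
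\[
\zeta(\nu)=z_kG(0)/G(j\nu)=z_k(1-j\kappa\nu)+O(\nu^2).
\]
Then
\[
|\zeta(\nu)-c_k|^2=|z_k-c_k|^2-2c_k\kappa(\im z_k)\,\nu+O(\nu^2).
\]
The coefficient of $\nu$ is nonzero, so $|\zeta(\nu)-c_k|<c_k\sin\beta_k$ for small $\nu$ of the appropriate sign. Hence \eqref{eq:critical} holds with $G(j\nu)$ and $\zeta(\nu)$ in place of $z_0$ and $z_k$.
\end{IEEEproof}

\end{document}
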